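# No Free Lunch in Synthesis: One Query at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A counterexample-guided synthesizer must find a program from the replies of a verifier. Padhi, Millstein, Nori and Sharma showed that, over a sufficiently expressive grammar, every such synthesizer has a problem that it cannot solve with $m$ queries, however helpful the verifier is. They count all possible traces for finite domains, and give a second proof, by cardinal arithmetic, for countably infinite ones.

We prove both theorems by one short argument: run the synthesizer on all of its targets at once, and follow the most common reply. The argument also lowers the finite threshold slightly, from a sum of $m+1$ terms to its last term. We then examine how tight the bound is and extend it to randomized synthesizers.

## 1 Introduction

A problem in *syntax-guided synthesis* (SyGuS) [1] asks for an expression that lies in a given grammar and meets a given specification. *Counterexample-guided inductive synthesis* (CEGIS) [11] approaches it through a dialogue. A learner submits candidates, and an oracle accepts each one or returns an input on which it is wrong, together with a correct output. A problem is *$m$-learnable* by a learner if some oracle leads the learner to a solution within $m$ queries.

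*No Free Lunch.* Suppose that a grammar expresses $k$ functions from $X$ to $Y$. The no-free-lunch (NFL) theorems of Padhi et al. [9, Theorems 1 and 2] concern two situations:

1. $X$ and $Y$ are finite, $0\le m<|X|$, and
$$k>\sum_{i=0}^{m}\frac{|X|!\;|Y|^i}{(|X|-i)!}. \tag{1}$$
2. $X$ is countably infinite, $Y$ is finite or countably infinite, $m\ge 0$, and $k>\aleph_0$.

In both, every learner has a satisfiable problem that is not $m$-learnable by it, although it is $m$-learnable by another learner.

The original proof forms the set of all counterexample sequences, counts it length by length to obtain (1), and assigns a candidate to each sequence. For infinite domains it overestimates the resulting formula and evaluates the estimate by cardinal arithmetic, in two cases. We know of no other published proof.

*Following the Most Common Reply.* Our proof inspects a single query. Give every learnable target its own helpful oracle, and start all the runs together. At each query, discard all but a largest group of runs that receive the same reply. The survivors return the same expression, so there is at most one. The theorem then follows from a bound on the number of replies to one query.

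The set of traces, the sum over lengths and the separate cardinal computation all disappear. The saving is modest, because the original finite proof is already short and both proofs rest on the pigeonhole principle. An argument of about that length now proves both theorems, with a smaller threshold.

*Contributions.*

- (§2) We show on an example why the proof must compare replies, and not just the targets that fit the examples.
- (§3.2) We give one proof of both NFL theorems, with the sum in (1) replaced by its last term.
- (§3.3) We give a learner that comes close to the bound when $X$ and $Y$ are large, and prove the extension to randomized learners and oracles anticipated in [9, §3.1]. The main proof uses neither result.

## 2 Motivation

The usual NFL argument [10, §5.1] changes the target at an input that the learner has not seen. That argument fails here, because the oracle may change with the target.

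Let $X=\{1,2,3\}$ and $Y=\{0,1\}$, and write functions as bit strings. Consider a learner that first submits $000$. After a counterexample at $x$, it submits the string with ones at $x$ and at the cyclically next position. After a second counterexample, it corrects the offending bit and returns the result. With suitable oracles it learns all eight functions in two queries:

| Target | First reply | Second query | Second reply |
|:-:|:-:|:-:|:-:|
| 000 | accept | | |
| 110 | ⟨1,1⟩ | 110 | accept |
| 100 | ⟨1,1⟩ | 110 | ⟨2,0⟩ |
| 111 | ⟨1,1⟩ | 110 | ⟨3,1⟩ |
| 011 | ⟨2,1⟩ | 011 | accept |
| 010 | ⟨2,1⟩ | 011 | ⟨3,0⟩ |
| 101 | ⟨3,1⟩ | 101 | accept |
| 001 | ⟨3,1⟩ | 101 | ⟨1,0⟩ |

The target $101$ fits both examples given for $100$. This does not confuse the learner, since the oracle for $101$ gives different replies. We therefore group targets by the replies they actually receive. The most common first reply leaves $110$, $100$ and $111$, and the second reply has to separate these three.

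## 3 No Free Lunch in Theory

We first fix the model, which is that of [9], and then state the results. Appendix A contains the proofs.

### 3.1 Preliminaries

Throughout, $X$ and $Y$ are nonempty and countable, meaning finite or countably infinite. (If $Y$ is empty, there are no functions and nothing to prove.) The background theory $\mathbb T$ supports equality.

**Definition 1 (SyGuS Problem).** A *grammar* $\mathcal E$ is a set of expressions over $\mathbb T$, each denoting a function $X\to Y$. A *SyGuS problem* consists of a grammar and a specification $\phi(f,x)$. A *solution* is an $e\in\mathcal E$ for which $\phi(e,x)$ holds at every $x\in X$. A problem that has a solution is *satisfiable*.

**Definition 2 (Targets and Expressiveness).** The *targets* of $\mathcal E$ are the functions that its expressions denote. If there are exactly $k$ targets, $\mathcal E$ is *$k$-expressive*. For each target $g$, fix an expression $e_g\in\mathcal E$ that denotes it, and let $\mathsf S_g$ be the problem with grammar $\mathcal E$ and specification $f(x)=e_g(x)$.

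The solutions of $\mathsf S_g$ are exactly the expressions of $\mathcal E$ that denote $g$. As in [9], the hard problem will have this form, so we state the remaining definitions only for such problems.

**Definition 3 (Verification Oracle).** An *oracle* for $\mathsf S_g$ maps an expression $e$ to $\bot$ (acceptance) if $e$ denotes $g$. Otherwise it maps $e$ to a *counterexample* $\langle x,g(x)\rangle$ with $e(x)\ne g(x)$.

Every $\mathsf S_g$ has an oracle, for example the one that reports the first disagreement in a fixed enumeration of $X$.

**Definition 4 (CEGIS-based Learner).** Given $\mathcal E$ and a budget $m$, a *learner* submits at most $m$ expressions to an oracle, stopping if one is accepted. It then returns an expression of $\mathcal E$ or fails. Each move is determined by $\mathcal E$, $m$ and the replies so far. Each submitted expression agrees with all earlier counterexamples.

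As in the proofs of [9], the learner sees the specification only through the oracle.

**Definition 5 ($m$-Learnability).** The problem $\mathsf S_g$ is *$m$-learnable* by a learner $\mathcal L$ if, under some oracle for $\mathsf S_g$, the learner with budget $m$ returns a solution. We write $G(\mathcal L,m)$ for the set of targets $g$ with this property.

### 3.2 Learnability and No Free Lunch

For finite $X$ and $Y$ and $0\le m<|X|$, let
$$B=\prod_{i=0}^{m-1}\big(|X|-i\big)\,|Y|=\frac{|X|!\;|Y|^m}{(|X|-m)!}.$$

**Theorem 1 (NFL on Countable Sets).** *Let $\mathcal E$ be $k$-expressive, $\mathcal L$ a learner, and $m$ an integer with $0\le m<|X|$.*

- *(a) If $X$ and $Y$ are finite, then $|G(\mathcal L,m)|\le B$.*
- *(b) In general, $G(\mathcal L,m)$ is countable.*

*Hence, if $k>B$ in case (a) or $k>\aleph_0$ in case (b), some satisfiable problem over $\mathcal E$ is not $m$-learnable by $\mathcal L$ but is $m$-learnable by another learner.*

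Since $B$ is the last term of the sum in (1), this contains both NFL theorems of [9].

### 3.3 Tightness and Randomization

The product in part (a) reflects what a learner can really do.

**Theorem 2 (A Learner with Many Targets).** *Let $n=|X|$ and $r=|Y|\ge2$ be finite, let $0\le m<n$, and let $\mathcal E$ express every function $X\to Y$. Put $N=\sum_{i=0}^m \frac{n!\,(r-1)^i}{(n-i)!}$. If $N\le r^{\,n-m}$, then some learner $\mathcal L$ has*
$$|G(\mathcal L,m)|\ge N\ge(1-1/r)^m B.$$

For fixed $m$ and $r$, the hypothesis holds for all large $n$. The theorem concerns the problems $\mathsf S_g$ only, and other specifications may be harder.

A *randomized learner* is a family of learners $\mathcal L_\omega$ indexed by a random seed $\omega$. We make one measurability assumption. For each budget, list of replies and function $g$, the seeds for which the next move is to submit (respectively, return) an expression denoting $g$ form a measurable set.

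**Theorem 3 (NFL for Randomized Learners).** *Let $\mathcal L_\omega$ be a randomized learner, and let $\mathcal E$ be $k$-expressive with $k\ge1$.*

- *(a) If $X$ and $Y$ are finite and $0\le m<|X|$, some target $g$ satisfies $\Pr[\,g\in G(\mathcal L_\omega,m)\,]\le B/k$.*
- *(b) If $k>\aleph_0$, there is a target $g$ such that, almost surely, $g\notin G(\mathcal L_\omega,m)$ for every $m$.*

This also covers randomized oracles. The oracle in Definition 5 may depend on the seed. Since no expression is submitted twice, any run with valid replies is a run under some deterministic oracle.

## 4 Related Work

The closest work is that of Padhi et al. [9]. The model and the NFL theorems are theirs. So are the specification $f(x)=e_g(x)$ and the learner that returns $e_g$ at once, with which our proof ends. The part that we replace is their count of traces.

Keeping a largest group of candidates is the classical adversary form of the information-theoretic bound for decision trees [6, §5.3.1]. Adversary arguments are also standard in query learning and online learning [2, 8], and we claim no novelty for the technique. Usually the adversary chooses the replies. Here each target comes with an oracle chosen in the learner's favor, and the adversary only chooses which runs to watch.

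Helpful oracles are studied in machine teaching. Kumar, Chen and Singla [7] consider equivalence queries with best-case counterexamples. Kirkpatrick, Simon and Zilles [5] prove that a class on $n$ points with no-clash teaching dimension $d$ has at most $2^d\binom nd$ members. They too obtain a single term in place of a sum, by padding teaching sets to equal size, and $B$ is an ordered counterpart of their bound. They also teach all Boolean functions on $n$ points with $\lceil n/2\rceil$ examples, so the phenomenon of §2 is known in their setting.

Jha and Seshia [4] relate oracle-guided synthesis to teaching. Braverman et al. [3] study equivalence queries with symmetric counterexample generators. Their lower bounds exhibit one unfavorable generator, whereas the NFL theorems require failure under every oracle.

## 5 Conclusion

Both NFL theorems for CEGIS follow from two facts: runs with the same replies have the same result, and a single query has few possible replies. Following the most common reply turns these facts into one proof for finite and countably infinite domains.

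## A Proofs of Theorems

### A.1 No-Free-Lunch Theorem (§3.2)

**Theorem 1 (NFL on Countable Sets).** *Let $\mathcal E$ be $k$-expressive, $\mathcal L$ a learner, and $m$ an integer with $0\le m<|X|$. (a) If $X$ and $Y$ are finite, then $|G(\mathcal L,m)|\le B$. (b) In general, $G(\mathcal L,m)$ is countable. Hence, if $k>B$ in case (a) or $k>\aleph_0$ in case (b), some satisfiable problem over $\mathcal E$ is not $m$-learnable by $\mathcal L$ but is $m$-learnable by another learner.*

*Proof.* For each target in $G=G(\mathcal L,m)$, choose one successful run, and start these runs together. At every query, select one reply and keep only the runs that receive it. The survivors always make the same move. In the end they return the same expression, so at most one target survives.

After $i$ counterexamples, the reply to a query $e$ is $\bot$ or a pair $\langle x,y\rangle$ with $y\ne e(x)$. The input $x$ is new, because $e$ is correct on the earlier ones.

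(a) The number of possible replies is thus at most
$$1+(|X|-i)(|Y|-1)\le(|X|-i)\,|Y|.$$
Selecting the most common reply at each of the at most $m$ queries leaves at least $|G|/B$ survivors. So $|G|\le B$.

(b) There are countably many possible replies. If $G$ were uncountable, we could keep uncountably many runs at each query. So $G$ is countable.

If $k$ exceeds the bound, take a target $g\notin G$. The problem $\mathsf S_g$ has the solution $e_g$ and is not $m$-learnable by $\mathcal L$. It is $m$-learnable by the learner that returns $e_g$ at once. ∎

### A.2 Tightness and Randomization (§3.3)

**Theorem 2 (A Learner with Many Targets).** *Let $n=|X|$ and $r=|Y|\ge2$ be finite, let $0\le m<n$, and let $\mathcal E$ express every function $X\to Y$. If $N=\sum_{i=0}^m \frac{n!\,(r-1)^i}{(n-i)!}$ is at most $r^{\,n-m}$, then some learner $\mathcal L$ has $|G(\mathcal L,m)|\ge N\ge(1-1/r)^mB$.*

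*Proof.* Grow a tree of lists of input-output pairs, starting from the empty list. Give each node $w$ a function $h_w$ that agrees with $w$ and has not been given to an earlier node. If $w$ has length less than $m$, its children extend it by each pair $\langle x,y\rangle$ with $x$ new and $y\ne h_w(x)$. A node at depth $i<m$ has $(n-i)(r-1)$ children, so the full tree has $N$ nodes. At least $r^{\,n-m}\ge N$ functions agree with any node, so an unused one is always available.

After the counterexamples $w$, the learner's candidate is the fixed expression for $h_w$. It submits this candidate if budget remains, and returns it upon acceptance or when the budget is spent.

For the target $h_w$, let the oracle answer the candidate of each proper prefix $v$ of $w$ with the next pair $\langle x,y\rangle$ of $w$, and answer all other queries in any valid way. This is well defined because the $h_v$ are distinct. It is valid because $h_w(x)=y\ne h_v(x)$. The learner then returns an expression for $h_w$, so it learns all $N$ functions. Finally, the last term of $N$ equals $(1-1/r)^mB$. ∎

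**Theorem 3 (NFL for Randomized Learners).** *Let $\mathcal L_\omega$ be a randomized learner, and let $\mathcal E$ be $k$-expressive with $k\ge1$. (a) If $X$ and $Y$ are finite and $0\le m<|X|$, some target $g$ satisfies $\Pr[\,g\in G(\mathcal L_\omega,m)\,]\le B/k$. (b) If $k>\aleph_0$, there is a target $g$ such that, almost surely, $g\notin G(\mathcal L_\omega,m)$ for every $m$.*

*Proof.* (a) The event $g\in G(\mathcal L_\omega,m)$ is a finite Boolean combination of the events assumed measurable. Taking expectations in Theorem 1(a) gives $\sum_g\Pr[\,g\in G(\mathcal L_\omega,m)\,]\le B$. One of the $k$ terms is therefore at most $B/k$.

(b) Here we use lists of replies, as [9] does. Let $A(m,w,g)$ be the event that, with budget $m$ and after the finite list of replies $w$, the learner's move is to return an expression denoting $g$. For fixed $m$ and $w$ these events are disjoint, so only countably many have positive probability. There are countably many pairs $(m,w)$ and uncountably many targets. Hence some target $g$ makes every $A(m,w,g)$ a null event. Their union over $m$ and $w$ is null, and it contains every seed for which $g\in G(\mathcal L_\omega,m)$ for some $m$. ∎
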